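# A SHARP INTEGRAL TEST AND A NEW ITERATIVE ALGORITHM FOR SYSTEMS OF GENERALIZED MIXED IMPLICIT EQUILIBRIUM PROBLEMS AT CRITICAL COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite systems of generalized mixed implicit equilibrium problems, with strongly monotone bifunctions and Lipschitz closed-valued couplings, are studied in reflexive Banach spaces. The convergence condition of Ding and Ho forces a gain matrix to have spectral radius less than one. Here the spectral radius may equal one, provided the matrix is irreducible and one coupling improves on its Lipschitz bound by a factor $1-\omega(t)$ at distance $t$, where $\omega$ is positive and nondecreasing. The classical argument then requires $\int_0^1 dt/\omega(t)<\infty$. In Hilbert spaces, the weaker condition $\int_0^1 t\,dt/\omega(t)^2<\infty$ is shown to give a solution, a strongly convergent algorithm and an error bound. For closed, possibly unbounded values, this condition cannot be weakened even in the Euclidean plane. For the underlying fixed point problem, Hilbert spaces are the only reflexive spaces of dimension at least three in which the classical condition can be weakened at all.

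*Mathematics Subject Classification:* 49J40, 49J53, 47H10, 46C15.

*Key words and phrases:* System of generalized mixed implicit equilibrium problems, Set-valued contraction, Iterative algorithm, Error bound, Characterization of Hilbert spaces.

## 1. INTRODUCTION

Equilibrium problems give a common form to variational inequalities, optimization problems and Nash equilibria [1]. Moudafi [2] treated mixed equilibrium problems in Hilbert spaces by Yosida approximation, and Kazmi and Khan [3] applied this technique to generalized problems. Cho and Petrot [4] studied systems by means of Wiener–Hopf equations, while Mahdioui and Chadli [5] used the auxiliary principle. Ding and Ho [6] considered two problems in reflexive Banach spaces, coupled through Lipschitz mappings with closed bounded values. Their main result, [6, Theorem 3.1], gives a solution and a strongly convergent algorithm when the constants make the iteration contract geometrically, as in Nadler's theorem [7].

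Fixed point theory offers two ways past geometric contraction. The first is to use theorems on nonexpansive mappings, such as Lim's theorem [8] or the recent theorem for reflexive spaces [9]. These assume a bounded domain and compact or single values. The second is to let the contraction factor depend on the distance, say $1-\omega(t)$ at distance $t$, following Rakotch [10]. Reich [11] did this for compact values. For noncompact values, the theorem of Mizoguchi and Takahashi [12] covers $\omega(0+)>0$, and that of Daffer, Kaneko and Li [13] covers $\omega(t)\ge ct^b$ near zero with $b<1$. The most general published criterion known to us is summability of the iterates of $t\mapsto(1-\omega(t))t$; see Węgrzyk [14]. In our setting it amounts to $\int_0^1dt/\omega(t)<\infty$, and it makes the iteration have finite length.

In this paper we go beyond this criterion and find the exact condition in Hilbert spaces of dimension at least two, namely
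$$\int_0^1\frac{t\,dt}{\omega(t)^2}<\infty .$$
We first construct an iteration in which the squared distance from an anchor is controlled, with no estimate of length. We then show that the condition is necessary for all closed-valued mappings of this type to have fixed points. In every non-Hilbert reflexive space of dimension at least three, the classical condition turns out to be necessary. Finally, we solve irreducible equilibrium systems whose gain matrix has spectral radius one and in which one coupling satisfies the relevant test. The resulting theorem also covers the systems solved in [6], under fewer assumptions and with a different algorithm.

## 2. PRELIMINARIES

All spaces are real. For a Banach space $X$, let $CL(X)$ be the family of its nonempty closed subsets. Let $\widetilde H$ be the Hausdorff distance on $CL(X)$, with $+\infty$ allowed. The pairing of $x\in X$ and $\xi\in X^*$ is written $\langle x,\xi\rangle$.

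**Definition 2.1.** Let $K\subset X$ be convex. A bifunction $F:K\times K\to\mathbb R$ is called

(i) *$\alpha$-strongly monotone*, where $\alpha>0$, if $F(x,y)+F(y,x)\le-\alpha\|x-y\|^2$, and *monotone* if this holds with $\alpha=0$;

(ii) *upper hemicontinuous* if $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(iii) *skew-symmetric* if $F(x,x)-F(x,y)-F(y,x)+F(y,y)\ge0$.

Each inequality is required for all points of $K$.

**Definition 2.2.** A *defect function* is a nondecreasing function $\omega:(0,\infty)\to(0,1)$ with $\sup\omega<1$. We put
$$\kappa=\frac{1-\sup\omega}{2},\qquad I_p(d)=\int_0^d\frac{t^{p-1}}{\omega(t)^p}\,dt\quad(p=1,2).$$
A mapping $T:X\to CL(X)$ is an *$\omega$-contraction* if
$$\widetilde H(T(x),T(x'))\le\bigl(1-\omega(\|x-x'\|)\bigr)\|x-x'\|\qquad(x\ne x').$$

**Remark 2.1.** Finiteness of $I_p(d)$ does not depend on $d>0$, so we simply write $I_p<\infty$. Since $t/\omega(t)\le I_1(t)$, we have $I_2(d)\le I_1(d)^2$. If $\omega(t)=t(\log(1/t))^\beta$ near zero, then $I_1<\infty$ exactly when $\beta>1$, whereas $I_2<\infty$ exactly when $\beta>1/2$.

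We use the following standard existence result; see [1] and, for this formulation, [6, Lemma 2.1].

**Lemma 2.1.** *Let $K$ be a closed convex subset of a Hausdorff topological vector space. Let $\psi:K\times K\to\mathbb R$ be monotone and upper hemicontinuous, with $\psi(x,x)\ge0$ and $\psi(x,\cdot)$ convex and lower semicontinuous for each $x$. Suppose there are a compact set $D$ and $y_0\in K\cap D$ with $\psi(x,y_0)<0$ for all $x\in K\setminus D$. Then some $x\in K$ satisfies $\psi(x,y)\ge0$ for all $y\in K$.*

The next lemma is a version of [6, Theorem 2.1] without the proximal term.

**Lemma 2.2.** *Let $K$ be a nonempty closed convex subset of a reflexive Banach space $B$. Suppose that*

(i) *$F:K\times K\to\mathbb R$ is $\alpha$-strongly monotone and upper hemicontinuous, $F(x,x)\ge0$, and $F(x,\cdot)$ is convex and lower semicontinuous;*

(ii) *$\varphi:K\times K\to\mathbb R$ is skew-symmetric, norm continuous, and convex in its first argument;*

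(iii) *$\eta:K\times K\to B^*$ is affine in its second argument, $\eta(x,y)=-\eta(y,x)$, and $\|\eta(x,y)\|\le\tau\|x-y\|$ for some $\tau>0$.*

*Then for each $w\in B$ there is a unique point $x=Q(w)\in K$ such that*
$$\psi_w(x,y):=F(x,y)+\varphi(y,x)-\varphi(x,x)+\langle w,\eta(y,x)\rangle\ge0\quad\forall y\in K.\tag{2.1}$$
*The mapping $Q$ is $\tau/\alpha$-Lipschitz.*

*Proof.* By (iii), $\eta$ is affine in each argument, and
$$\eta(y,x)-\eta(y',x)=4\eta\Bigl(\frac{y+x}2,\frac{y'+x}2\Bigr)-\eta(y,y').$$
Hence $\eta$ is $3\tau$-Lipschitz in each argument. It follows that $\psi_w$ is upper hemicontinuous, and that $\psi_w(x,\cdot)$ is convex and weakly lower semicontinuous. Also $\psi_w(x,x)\ge0$, and $\psi_w$ is $\alpha$-strongly monotone.

Fix $y_0\in K$. Since $\psi_w(y_0,\cdot)$ has a continuous affine minorant,
$$\psi_w(x,y_0)\le-\psi_w(y_0,x)-\alpha\|x-y_0\|^2<0$$
outside a large closed ball about $y_0$. Lemma 2.1, applied in the weak topology, gives a solution of (2.1).

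If $x,x'$ are solutions for $w,w'$, then
$$0\le\psi_w(x,x')+\psi_{w'}(x',x)\le-\alpha\|x-x'\|^2+\tau\|w-w'\|\,\|x-x'\|.$$
This gives uniqueness and the Lipschitz bound. ∎

In the iterations below, if $y_n=x_n$ for some $n$, then a fixed point has been found and both sequences are kept constant from then on. We first record the classical summability argument (cf. [7, 14]).

**Lemma 2.3.** *Let $T$ be an $\omega$-contraction on a Banach space, with $I_1<\infty$. Given $y_0\in T(x_0)$, put $r_n=\|y_n-x_n\|$ and choose*
$$x_{n+1}=y_n,\qquad y_{n+1}\in T(x_{n+1}),\qquad\|y_{n+1}-y_n\|\le\bigl(1-\tfrac12\omega(r_n)\bigr)r_n.\tag{2.2}$$
*Then $x_n$ and $y_n$ converge to a fixed point $x^*$ of $T$, and $\|x^*-x_0\|\le2I_1(r_0)$.*

*Proof.* The choice is possible by Definition 2.2. For $r_n>0$ we have
$$r_n\le\frac{2(r_n-r_{n+1})}{\omega(r_n)}\le2\int_{r_{n+1}}^{r_n}\frac{dt}{\omega(t)}.$$
Thus $\sum r_n\le2I_1(r_0)$, and the two sequences have a common limit $x^*$. Finally,
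$$\operatorname{dist}(x^*,T(x^*))\le\|x^*-y_n\|+\|x_n-x^*\|\to0,\tag{2.3}$$
so $x^*\in T(x^*)$. ∎

Now let $X$ be a Hilbert space and $T$ an $\omega$-contraction on $X$, with $I_2<\infty$. Take $y_0\in T(x_0)$ and suppose that $d=\|y_0-x_0\|>0$. For $0<t\le d$ define
$$f(t)=2\int_{t/2}^d\frac{ds}{\omega(s)^2},\qquad\Omega(t)=\int_0^tf(s)\,ds,\qquad\Lambda(t)=\frac13\Bigl(\int_0^t\frac{ds}{f(s)}\Bigr)^{1/2},$$
and put $\Omega(0)=\Lambda(0)=0$. The function $f$ is decreasing, and $f(t)\ge t/\omega(t)^2\ge t$. Together with Fubini's theorem, this gives
$$\Lambda(t)\le\tfrac13\omega(t),\qquad t^2\le2\Omega(t),\qquad\Omega(d)\le4I_2(d).\tag{2.4}$$
Both $\Omega$ and $\Lambda$ are continuous and strictly increasing on $[0,d]$.

**Algorithm 2.1.** Put $c_0=x_0$ and $r_0=d$, and call $0$ a *restart index*. Given $x_n,y_n,c_n$ and $r_n>0$, put $\lambda_n=\Lambda(r_n)$ and choose
$$x_{n+1}=y_n+\lambda_n(x_n-c_n),\qquad y_{n+1}\in T(x_{n+1}),\qquad\|y_{n+1}-y_n\|\le(1-2\lambda_n)r_n.\tag{2.5}$$
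Let $\nu\le n$ be the latest restart index, and let $\delta=\|y_{n+1}-x_{n+1}\|$.

(a) If $\delta\le d$ and $\Omega(\delta)\le\Omega(r_\nu)/4$, call $n+1$ a restart index. Put $c_{n+1}=x_{n+1}$ and $r_{n+1}=\delta$.

(b) Otherwise put $c_{n+1}=c_n$, and let $r_{n+1}$ be any root $t\in(0,r_n)$ of the scalar equation
$$\|y_{n+1}-x_{n+1}+\Lambda(t)(x_{n+1}-c_n)\|=t.\tag{2.6}$$

**Theorem 2.1.** *Let $X$ be a Hilbert space and $T:X\to CL(X)$ an $\omega$-contraction, with $I_2<\infty$. Then Algorithm 2.1 is well defined, $x_n$ and $y_n$ converge strongly to a fixed point $x^*$ of $T$, and*
$$\|x^*-x_0\|\le18\sqrt{I_2(\|y_0-x_0\|)}.\tag{2.7}$$

*Proof. Step 1: the algorithm is well defined.* We show inductively that
$$\|y_n-x_n+\lambda_n(x_n-c_n)\|=r_n.\tag{2.8}$$
This is clear at restart indices. Suppose that it holds at $n$. If $r_n=0$, then $y_n=x_n$. Otherwise $\|x_{n+1}-x_n\|=r_n$, and $2\lambda_n<\omega(r_n)$ by (2.4). Hence $y_{n+1}$ can be chosen as in (2.5). Moreover,
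$$\begin{aligned}\|y_{n+1}-x_{n+1}+\lambda_n(x_{n+1}-c_n)\|&=\|y_{n+1}-y_n+\lambda_n(x_{n+1}-x_n)\|\\&\le(1-\lambda_n)r_n.\end{aligned}\tag{2.9}$$
In case (b) we have $\delta>0$. The left side of (2.6) is therefore greater than $t$ at $t=0$, and by (2.9) it is less than $t$ at $t=r_n$. So a root exists, and (2.8) holds at $n+1$.

*Step 2: the distance from the anchor.* Suppose that $n+1$ is not a restart index. Put
$$c=c_n,\qquad v=x_{n+1}-c,\qquad u=x_{n+2}-x_{n+1},$$
$$\Delta r=r_n-r_{n+1}>0,\qquad\Delta\lambda=\lambda_n-\lambda_{n+1}>0.$$
Then $\|u\|=r_{n+1}$, and (2.9) reads
$$\|u+\Delta\lambda\,v\|\le(1-\lambda_n)r_n.\tag{2.10}$$
Taking the inner product with $u$ and using $r_{n+1}\le r_n$, we obtain
$$\Delta\lambda\,\langle u,v\rangle\le r_{n+1}\Delta r-\lambda_nr_{n+1}^2.$$
Since $\Delta\lambda\le\lambda_n$, it follows that
$$\Delta\lambda\bigl(\|v+u\|^2-\|v\|^2\bigr)\le2r_{n+1}\Delta r-\lambda_nr_{n+1}^2\le\frac{(\Delta r)^2}{\lambda_n}.$$
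The definition of $\Lambda$ and the Cauchy–Schwarz inequality give
$$\lambda_n\Delta\lambda\ge\frac{\lambda_n^2-\lambda_{n+1}^2}2=\frac1{18}\int_{r_{n+1}}^{r_n}\frac{ds}{f(s)},\qquad(\Delta r)^2\le\int_{r_{n+1}}^{r_n}f(s)\,ds\int_{r_{n+1}}^{r_n}\frac{ds}{f(s)}.$$
Consequently,
$$\|x_{n+2}-c\|^2-\|x_{n+1}-c\|^2\le18\bigl(\Omega(r_n)-\Omega(r_{n+1})\bigr).\tag{2.11}$$

Let $\nu$ be a restart index with $r_\nu>0$, and let $\nu'\le\infty$ be the next one. By (2.4), $\|x_{\nu+1}-x_\nu\|^2=r_\nu^2\le2\Omega(r_\nu)$. Summing (2.11), we get
$$\|x_n-x_\nu\|^2\le20\,\Omega(r_\nu)\qquad\text{for all integers }n\text{ with }\nu\le n\le\nu'.\tag{2.12}$$

*Step 3: the next restart occurs.* Suppose that $\nu'=\infty$. By (2.10), (2.12) and the triangle inequality,
$$\lambda_nr_n\le(r_n-r_{n+1})+(\lambda_n-\lambda_{n+1})\sqrt{20\,\Omega(r_\nu)}\qquad(n\ge\nu).$$
The right side is summable. Hence $\Lambda(r_n)r_n\to0$, and so $r_n\to0$. By (2.8),
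$$\|y_n-x_n\|\le r_n+\Lambda(r_n)\|x_n-c_n\|.\tag{2.13}$$
The right side tends to zero, so case (a) eventually occurs. This is a contradiction.

*Step 4: convergence.* Let $0=\nu_0<\nu_1<\cdots$ be the restart indices. By Step 3, this list is infinite unless it ends at a fixed point. We have $\Omega(r_{\nu_k})\le4^{1-k}I_2(d)$. Thus (2.12) gives, for $n\ge\nu_k$,
$$\|x_n-x_{\nu_k}\|\le\sum_{j\ge k}2^{-j}\sqrt{80I_2(d)}\le18\cdot2^{-k}\sqrt{I_2(d)}.$$
Therefore $x_n$ converges to a point $x^*$ satisfying (2.7). Since $r_n=\|x_{n+1}-x_n\|\to0$, inequality (2.13) shows that $y_n\to x^*$. As in (2.3), $x^*\in T(x^*)$. ∎

**Remark 2.2.** The use of an anchor goes back to Halpern [15]. His iterates are pulled towards the anchor, whereas those in (2.5) are pushed away from it.

**Remark 2.3.** Let $T,T'$ be as in Theorem 2.1, with $\widetilde H(T(x),T'(x))\le d$ for all $x$. Apply (2.7) to each mapping, starting from a fixed point of the other. This shows that their fixed point sets are within Hausdorff distance $18\sqrt{I_2(d)}$. For constant $\omega$, a bound linear in $d$ is due to Lim [16].

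We turn to necessity. The next lemma provides all our counterexamples.

**Lemma 2.4.** *Let $X$ be a Banach space and $p\in\{1,2\}$. Let $P:X\to\mathbb R$ be continuous with $P(0)=0$, and put $Y=\{P\ge0\}$. For each $y\in Y$, let $\mathcal A(y)$ be a set of pairs $(e,\xi)\in X\times X^*$ with $\|e\|=\|\xi\|=\langle e,\xi\rangle=1$. Suppose that*

(i) *if $(e,\xi)\in\mathcal A(y)$ and $t\ge0$, then $P(y+te)\ge P(y)+t^p$ and $(e,\xi)\in\mathcal A(y+te)$;*

(ii) *for each $y\in Y$ and $w\in X$, some $(e,\xi)\in\mathcal A(y)$ satisfies $\langle w,\xi\rangle\ge0$.*

*Then for every defect function $\omega$ and every $d>0$ there is an $\omega$-contraction $T:X\to CL(X)$ with $\operatorname{dist}(0,T(0))\le d$, all of whose fixed points satisfy*
$$P(x)\ge(\kappa^2/4)^pI_p(d).$$
*In particular, $T$ has no fixed point if $I_p=\infty$.*

*Proof.* Put $d_j=2^{-j}d$ and $\chi_j=\omega(d_j)/\kappa$ for $j\ge0$. Let $J_0,J_1,\dots$ be consecutive intervals, closed on the left and open on the right, starting at $0$, with lengths $(\kappa d_j/(2\chi_j))^p$. Their union is $[0,S)$ with $S\le\infty$. Since
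$$I_p(d)\le\sum_{j\ge0}\frac{d_j^p}{\omega(d_{j+1})^p}=2^p\sum_{j\ge1}\Bigl(\frac{d_j}{\omega(d_j)}\Bigr)^p,$$
we have $S\ge(\kappa^2/4)^pI_p(d)$.

Define a nonincreasing function $\chi$ by $\chi=\chi_j$ on $J_j$ and $\chi=0$ on $[S,\infty)$. For $(e,\xi)\in\mathcal A(y)$, put
$$h(y,e)=\int_0^\infty\chi(P(y+te))\,dt.$$
By (i), the function $t\mapsto P(y+te)$ is increasing, and it lies in $J_j$ on an interval of length at most $\kappa d_j/(2\chi_j)$. Hence $h(y,e)\le\kappa d_j$ if $P(y)\in J_j$, and $h(y,e)=0$ if $P(y)\ge S$.

Let $T(x)$ be the closure of
$$T_0(x)=\{y\in Y:\ \langle y-x,\xi\rangle\ge h(y,e)\ \text{for some }(e,\xi)\in\mathcal A(y)\}.\tag{2.14}$$
Given $y\in Y$ and $x\in X$, use (ii) to choose $(e,\xi)\in\mathcal A(y)$ with $\langle y-x,\xi\rangle\ge0$. Since $h(y+te,e)$ is nonincreasing in $t$, the point $y+h(y,e)e$ belongs to $T_0(x)$. Thus $T(x)\ne\emptyset$, and for every $x\in X$,
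$$\operatorname{dist}(y,T(x))\le\begin{cases}\kappa d_j,&P(y)\in J_j,\\0,&P(y)\ge S.\end{cases}\tag{2.15}$$
In particular, $\operatorname{dist}(0,T(0))\le d$.

To prove that $T$ is an $\omega$-contraction, let $y\in T_0(x)$, with $(e,\xi)$ as in (2.14). Let $x'\neq x$, and put
$$\delta=\|x'-x\|,\qquad t=(1-\omega(\delta))\delta\ge2\kappa\delta,\qquad z=y+\kappa\delta e.$$
If $\chi(P(z))\ge\omega(\delta)/\kappa$, then
$$h(y,e)-h(y+te,e)\ge\kappa\delta\,\chi(P(z))\ge\delta-t.$$
Hence $\langle y+te-x',\xi\rangle\ge h(y,e)+t-\delta\ge h(y+te,e)$, so $y+te\in T_0(x')$.

If $\chi(P(z))<\omega(\delta)/\kappa$, then either $P(z)\ge S$, or $P(z)\in J_j$ with $\omega(d_j)<\omega(\delta)$ and therefore $d_j<\delta$. Applying (2.15) to $z$, we get $\operatorname{dist}(y,T(x'))\le2\kappa\delta\le t$.

In both cases $\operatorname{dist}(y,T(x'))\le t$. Taking closures and exchanging $x$ and $x'$ gives $\widetilde H(T(x),T(x'))\le t$.

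Finally, suppose that $P(x)<S$. Choose $b>0$ and $s\in[0,S)$ such that $P\le s$ on the closed ball of radius $2b$ about $x$. If $y\in T_0(x)$ and $\|y-x\|\le b$, then (2.14) gives $\|y-x\|\ge h(y,e)\ge b\chi(s)>0$. Hence $x\notin T(x)$. ∎

The next lemma uses Kakutani's theorem [17]: a three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one.

**Lemma 2.5.** *Let $X$ be a reflexive Banach space of dimension at least three whose norm does not come from an inner product. Then there are $\zeta\in X^*$ and finitely many pairs $(e_i,\xi_i)\in X\times X^*$ such that*
$$\|e_i\|=\|\xi_i\|=\langle e_i,\xi_i\rangle=1,\qquad\langle e_i,\zeta\rangle\ge1,\qquad0\in\operatorname{conv}\{\xi_i\}.$$

*Proof.* The parallelogram law fails in $X^*$, so $X^*$ has a non-Euclidean subspace $E$ of dimension three. For $\zeta\in E\setminus\{0\}$ put
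$$D_\zeta(\xi)=\lim_{t\downarrow0}\frac{\|\xi+t\zeta\|-\|\xi\|}t,\qquad C_\zeta=\{\xi\in E\setminus\{0\}:D_\zeta(\xi)>0\}.$$
The set $C_\zeta$ is invariant under positive scaling. It contains a neighbourhood of $\zeta$ in $E$, because $D_\zeta(\xi)\ge\|\xi\|-\|\xi-\zeta\|$ by convexity.

Suppose that $0\notin\operatorname{conv}C_\zeta$ for every $\zeta\ne0$. Fix $\zeta$. By separation, some nonzero $u\in E^*$ is nonnegative on $C_\zeta$, and then $u(\zeta)>0$. If $\xi\in\ker u$ and $t<0$, the vector $\xi+t\zeta$ is nonzero and lies outside $C_\zeta$. The convex function $t\mapsto\|\xi+t\zeta\|$ is therefore nonincreasing on $(-\infty,0]$. Applying this also to $-\xi$, we obtain $\|\xi+t\zeta\|\ge\|\xi\|$ for all real $t$.

Thus the projection of $E$ onto $\ker u$ along $\zeta$ has norm one. Its adjoint projects $E^*$ onto the annihilator of $\zeta$, and every two-dimensional subspace of $E^*$ is such an annihilator. By Kakutani's theorem $E^*$ is Euclidean, and hence so is $E$. This is a contradiction.

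So for some $\zeta$ there are finitely many unit vectors $\xi_i\in C_\zeta$ whose convex hull contains $0$. The directional derivative of the norm is the support function of its subdifferential. Since $X$ is reflexive, this means that
$$D_\zeta(\xi_i)=\max\{\langle e,\zeta\rangle:e\in X,\ \|e\|=\langle e,\xi_i\rangle=1\}.$$
Choose maximizers $e_i$ and multiply $\zeta$ by a sufficiently large positive number. ∎

**Theorem 2.2.** *Let $\omega$ be a defect function and $X$ a reflexive Banach space.*

(i) *If $X$ is a Hilbert space with $\dim X\ge2$, then every $\omega$-contraction $X\to CL(X)$ has a fixed point if and only if $I_2<\infty$.*

(ii) *If $\dim X\ge3$ and the norm does not come from an inner product, then every $\omega$-contraction $X\to CL(X)$ has a fixed point if and only if $I_1<\infty$.*

(iii) *Let $X$ be as in (i), let $d>0$, and let $R>0$ be a real number with $R\le(\kappa^2/4)\sqrt{I_2(d)}$. Then some $\omega$-contraction $T_R$, with values in the closed ball of radius $R$ about $0$, satisfies $\operatorname{dist}(0,T_R(0))\le d$ and has no fixed point of norm less than $R$.*

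*Proof.* Sufficiency in (i) and (ii) follows from Theorem 2.1 and Lemma 2.3.

For necessity in (i), identify $X^*$ with $X$ and apply Lemma 2.4 with
$$p=2,\qquad P(y)=\|y\|^2,\qquad\mathcal A(y)=\{(e,e):\|e\|=1,\ \langle e,y\rangle\ge0\}.$$
Its first condition follows by expanding $\|y+te\|^2$. For its second condition, take a unit vector orthogonal to $y$ and choose its sign.

For necessity in (ii), apply Lemma 2.4 with $p=1$, $P(y)=\langle y,\zeta\rangle$ and $\mathcal A(y)=\{(e_i,\xi_i)\}$, as given by Lemma 2.5.

For (iii), take the mapping $T$ given by Lemma 2.4 with the data used in (i). It has no fixed point of norm less than $R$. Let $\Pi$ be the metric projection onto the ball, and put $T_R(x)=\overline{\Pi(T(x))}$. Since $\Pi$ is nonexpansive and fixes $0$, the mapping $T_R$ is an $\omega$-contraction and $\operatorname{dist}(0,T_R(0))\le d$. The sets $T_R(x)$ and $T(x)$ have the same points in the open ball, which proves the last assertion. ∎

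**Remark 2.4.** The orthogonal step in the proof of (i) is borrowed from Besicovitch's strategy in the lion and man problem [18]. An integral of the form $I_2$ also occurs in Gripenberg's uniqueness criterion [19] for Volterra equations with kernel $t^{-1/2}$. That kernel appears here in $h(y,e)$ when $e$ is orthogonal to $y$.

## 3. SYSTEM OF GENERALIZED MIXED IMPLICIT EQUILIBRIUM PROBLEMS

For $i=1,\dots,m$, let $K_i$ be a nonempty closed convex subset of a reflexive Banach space $B_i$. Let $F_i,\varphi_i:K_i\times K_i\to\mathbb R$, $\eta_i:K_i\times K_i\to B_i^*$ and $g_i:K_i\to K_i$ be given. For $k=1,\dots,q$, fix an index $j(k)\in\{1,\dots,m\}$ and a *coupling* $U_k:B_{j(k)}\to CL(B_{j(k)})$. Put $Z=\prod_kB_{j(k)}$, and let $W_i:Z\to B_i$.

The problem is to find $x\in\prod_iK_i$ and $z\in Z$ such that, for all $k$ and $i$,
$$\begin{cases}z_k\in U_k(x_{j(k)}),\\F_i(g_i(x_i),y)+\varphi_i(y,g_i(x_i))-\varphi_i(g_i(x_i),g_i(x_i))\\\qquad+\langle W_i(z),\eta_i(y,g_i(x_i))\rangle\ge0\qquad\forall y\in K_i.\end{cases}\tag{3.1}$$

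**Special cases.**

(I) Take $m=2$ and $z=(x_1,x_2,u_1,v_1,u_2,v_2)$. Let the couplings be the two identity mappings followed by $T_1,S_1,T_2,S_2$, and let $W_i(z)=G_i(x_1,x_2)+N_i(u_i,v_i)$. Then (3.1) is the system solved in [6, Theorem 3.1].

(II) Take $m=q=1$, and let $K=B$ be a Hilbert space. Put $F(x,y)=\langle x,y-x\rangle$, $\varphi=0$, $\eta(x,y)=x-y$, $g(x)=x$ and $W(z)=-z$. Then (3.1) says that $x=z\in U(x)$.

We make the following assumptions.

**(C1)** $F_i,\varphi_i,\eta_i$ satisfy the conditions of Lemma 2.2 with constants $\alpha_i,\tau_i$.

**(C2)** $g_i(K_i)=K_i$, and $\|g_i(x)-g_i(x')\|\ge\gamma_i\|x-x'\|$ with $\gamma_i>0$.

**(C3)** There are constants $\mu_k>0$ and $L_{ik}\ge0$, with $\sum_iL_{ik}>0$ for each $k$, such that
$$\widetilde H(U_k(x),U_k(x'))\le\mu_k\|x-x'\|,\qquad\|W_i(z)-W_i(z')\|\le\sum_kL_{ik}\|z_k-z_k'\|.$$

The requirement $\sum_iL_{ik}>0$ only excludes couplings that enter none of the inequalities. Define the *gain matrix* $M$ by
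$$M_{ij}=\frac{\tau_i}{\gamma_i\alpha_i}\sum_{k:\,j(k)=j}L_{ik}\mu_k,$$
and write $\varrho(M)$ for its spectral radius. In the critical case we also assume:

**(C4)** $\varrho(M)=1$, the matrix $M$ is irreducible, and for some defect function $\omega$,
$$\widetilde H(U_1(x),U_1(x'))\le\mu_1\bigl(1-\omega(\|x-x'\|)\bigr)\|x-x'\|\qquad(x\ne x').$$

Thus only one coupling needs to have a defect. Let $Q_i$ be the mapping given by Lemma 2.2, and define
$$R_i=g_i^{-1}\circ Q_i\circ W_i,\qquad\mathcal U(z)=\prod_kU_k(R_{j(k)}(z)),\qquad\mathcal T(z)=\tfrac12z+\tfrac12\mathcal U(z).$$
The values of $\mathcal T$ are nonempty closed subsets of $Z$.

**Lemma 3.1.** *Under (C1) and (C2), the pair $(x,z)$ solves (3.1) if and only if $z\in\mathcal T(z)$ and $x_i=R_i(z)$ for all $i$.*

*Proof.* By Lemma 2.2, the $i$th inequality in (3.1) means $g_i(x_i)=Q_i(W_i(z))$. Since $g_i$ is bijective, this means $x_i=R_i(z)$. The inclusions in (3.1) then say that $z\in\mathcal U(z)$, which is equivalent to $z\in\mathcal T(z)$. ∎

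**Lemma 3.2.** *Assume (C1)–(C3), and either $\varrho(M)<1$ or (C4). Then there are weights $\pi_k>0$ and a number $a\in(0,\frac12]$ such that $\mathcal T$ is an $\tilde\omega$-contraction for the norm $\|z\|_Z=(\sum_k\pi_k\|z_k\|^2)^{1/2}$, where*
$$\tilde\omega(t)=a\ \text{ if }\varrho(M)<1,\qquad\tilde\omega(t)=a\,\omega(at)\ \text{ under (C4)}.$$
*The weights and $a$ depend only on the indices $j(k)$ and the constants in (C1)–(C3).*

*Proof.* Put $D_{ik}=\tau_iL_{ik}/(\gamma_i\alpha_i)$. Put $E_{kj}=\mu_k$ if $j=j(k)$, and $E_{kj}=0$ otherwise. Then $M=DE$, so the $q\times q$ matrix $A=ED$ has the same spectral radius as $M$. Note that $A_{kl}>0$ exactly when $L_{j(k)l}>0$.

If $M$ is irreducible, so is $A$. Indeed, given $k$ and $l$, choose $i$ with $L_{il}>0$ and a chain $j(k)=i_0,\dots,i_s=i$ with $M_{i_{t-1}i_t}>0$. Choose $k_t$ with $j(k_t)=i_t$ and $L_{i_{t-1}k_t}>0$. Then the entries of $A$ along the chain $k,k_1,\dots,k_s,l$ are positive.

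We next choose $\theta\le1$ and vectors $u,v$ with positive entries such that $Au\le\theta u$ and $A^{\mathsf T}v\le\theta v$. If $\varrho(M)<1$, take $\theta\in(\varrho(M),1)$ and
$$u=\sum_{n\ge0}\theta^{-n}A^n\mathbf 1,\qquad v=\sum_{n\ge0}\theta^{-n}(A^{\mathsf T})^n\mathbf 1.$$
Under (C4), take $\theta=1$ and the Perron–Frobenius eigenvectors.

Put $\pi_k=v_k/u_k$, and write $|s|^2=\sum_k\pi_ks_k^2$ for $s\in\mathbb R^q$. By the Cauchy–Schwarz inequality, as in Schur's test,
$$|As|^2\le\sum_k\pi_k(Au)_k\sum_lA_{kl}\frac{s_l^2}{u_l}\le\theta^2|s|^2.\tag{3.2}$$

Let $z\ne z'$, and put $s_k=\|z_k-z'_k\|$ and $b=As$. Then $|s|=\|z-z'\|_Z$. Lemma 2.2, (C2) and (C3) give
$$\mu_k\|R_{j(k)}(z)-R_{j(k)}(z')\|\le b_k.\tag{3.3}$$
So the $k$th factors of $\mathcal U(z)$ and $\mathcal U(z')$ are within Hausdorff distance $b_k$, and
$$\widetilde H(\mathcal T(z),\mathcal T(z'))\le\tfrac12|s+b|.\tag{3.4}$$
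If $\varrho(M)<1$, the assertion follows from (3.2) with $a=(1-\theta)/2$.

Now assume (C4). The solutions of $As=s$ are the multiples of $u$, so $s\mapsto\max\{|s-As|,|(As)_1|\}$ is a norm on $\mathbb R^q$. It is therefore at least $c|s|$ for some constant $c>0$. There are two cases.

If $|s-b|\ge c|s|$, then (3.2), (3.4) and the parallelogram law give
$$\widetilde H(\mathcal T(z),\mathcal T(z'))^2\le(1-c^2/4)|s|^2.$$

Otherwise $b_1\ge c|s|$. Put $\omega_1=\omega(b_1/(2\mu_1))$. If the left side of (3.3) for $k=1$ is at most $b_1/2$, then the first factors of $\mathcal U(z)$ and $\mathcal U(z')$ are within distance $b_1/2$. If it is larger, they are within distance $(1-\omega_1)b_1$ by (C4). In either case we may replace $b_1$ in (3.4) by $b_1'=(1-\omega_1/2)b_1$. Since
$$(s_1+b_1)^2-(s_1+b_1')^2\ge b_1^2-(b_1')^2\ge\tfrac12\omega_1b_1^2,$$
we obtain
$$\widetilde H(\mathcal T(z),\mathcal T(z'))^2\le\Bigl(1-\frac{\pi_1c^2}8\,\omega\Bigl(\frac{c|s|}{2\mu_1}\Bigr)\Bigr)|s|^2.$$

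Take $a=\min\{1/2,\ c^2/8,\ \pi_1c^2/16,\ c/(2\mu_1)\}$. In both cases the squared distance is at most
$$\bigl(1-2a\,\omega(a|s|)\bigr)|s|^2\le\bigl(1-a\,\omega(a|s|)\bigr)^2|s|^2.$$
This proves the lemma. ∎

**Algorithm 3.1.** Choose $z^0\in Z$ and $w^0\in\mathcal U(z^0)$, and put $y^0=(z^0+w^0)/2$. Generate $z^n$ and $y^n\in\mathcal T(z^n)$, using the norm and the defect function $\tilde\omega$ of Lemma 3.2. In cases (a) and (b) of the theorem below, use (2.2). In case (c), use Algorithm 2.1. Put
$$x_i^n=R_i(z^n)\in K_i,\qquad w^n=2y^n-z^n,$$
so that $w_k^n\in U_k(x^n_{j(k)})$.

Each step solves $m$ independent problems of the form (2.1) and selects one point from each coupling. In case (c) the update is
$$z^{n+1}=\tfrac12(z^n+w^n)+\lambda_n(z^n-c_n).$$

**Theorem 3.1.** *Assume (C1)–(C3) and one of the following conditions:*

(a) *$\varrho(M)<1$;*

(b) *(C4) holds and $\displaystyle\int_0^1\frac{dt}{\omega(t)}<\infty$;*

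(c) *(C4) holds, all the $B_i$ are Hilbert spaces, and $\displaystyle\int_0^1\frac{t\,dt}{\omega(t)^2}<\infty$.*

*Then, from every starting point, the sequences $x^n$ and $w^n$ of Algorithm 3.1 converge strongly to points $x^*$ and $z^*$ such that $(x^*,z^*)$ solves (3.1). In case (a) the convergence is geometric. In cases (b) and (c), with $p=1$ and $p=2$ respectively,*
$$\|z^*-z^0\|_Z\le18a^{-2}\,I_p\bigl(\|y^0-z^0\|_Z\bigr)^{1/p}.\tag{3.5}$$

*Proof.* By Lemma 3.2, $\mathcal T$ is an $\tilde\omega$-contraction on the Banach space $(Z,\|\cdot\|_Z)$. In case (c) this is a Hilbert space.

In case (a), $\tilde\omega$ is constant. Lemma 2.3 applies, and by (2.2) the step lengths decrease geometrically.

In cases (b) and (c), for every $d>0$,
$$\int_0^d\frac{t^{p-1}}{\tilde\omega(t)^p}\,dt=a^{-2p}I_p(ad)\le a^{-2p}I_p(d)<\infty.$$
Hence Lemma 2.3 applies in case (b), and Theorem 2.1 applies in case (c). Their error bounds give (3.5).

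In all cases $z^n$ and $y^n$ converge to a point $z^*\in\mathcal T(z^*)$, so $w^n\to z^*$. Each $R_i$ is Lipschitz, so $x_i^n\to x_i^*:=R_i(z^*)$. By Lemma 3.1, $(x^*,z^*)$ solves (3.1). ∎

**Remark 3.1.** The systems of [6, Theorem 3.1] fall under case (a). We read the hypotheses of [6] as they are used in its proofs. Thus strong monotonicity has exponent two, and $n_1$ and $m_2$ are interchanged in the printed condition (3.18). We also leave aside the degenerate case in which some $K_i$ is a single point.

Those hypotheses imply (C1)–(C3) for special case (I). In the notation of [6],
$$M_{i1}=\frac{\tau_i(m_i+\sigma_i\mu_i)}{\gamma_i\alpha_i},\qquad M_{i2}=\frac{\tau_i(n_i+\varepsilon_is_i)}{\gamma_i\alpha_i}.$$
With $\theta_i=\rho_i\alpha_i/(\delta_i+\rho_i\alpha_i)$, condition (3.18) of [6] becomes
$$\frac{\tau_j\beta_j}{\delta_j\gamma_j}(1-\theta_j)+\theta_1M_{1j}+\theta_2M_{2j}<1\qquad(j=1,2).$$
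Necessarily $\tau_j\ge\delta_j$ and $\beta_j\ge\gamma_j$. Hence $\theta_1M_{1j}+\theta_2M_{2j}<\theta_j$ for both $j$, which gives $\varrho(M)<1$.

Theorem 3.1 dispenses with bounded values, the compactness condition (v) of [6], strong monotonicity of $\eta_i$, weak continuity of $\varphi_i$, and Lipschitz continuity of $g_i$. Given Lemma 3.2, cases (a) and (b) rest on classical arguments. The essential improvement is case (c). For example, it covers $\omega(t)=t(\log(1/t))^\beta$ near zero with $1/2<\beta\le1$, where the summability criterion fails.

**Theorem 3.2.** *Let $\omega$ be a defect function. In each of the following situations there is a problem (3.1) with the stated properties that satisfies (C1)–(C4), with $m=q=1$ and $\alpha_1=\tau_1=\gamma_1=\mu_1=L_{11}=1$.*

(i) *If $I_2=\infty$, there is such a problem in the Euclidean plane with no solution.*

(ii) *If $I_1=\infty$, there is such a problem in $\mathbb R^2$ with the maximum norm with no solution.*

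(iii) *If $d,R>0$ are real numbers with $R\le(\kappa^2/4)\sqrt{I_2(d)}$, there is such a problem in the Euclidean plane for which $U_1$ has compact values, $\operatorname{dist}(0,\mathcal U(0))\le d$, and every solution satisfies $\|z\|\ge R$.*

*Proof.* For (i) and (iii), use special case (II), with $U_1$ given by Theorem 2.2(i) and (iii) respectively. Here $\mathcal U=U_1$.

For (ii), let $B=\mathbb R^2$ have the maximum norm, and let $\xi$ be the first coordinate functional. Apply Lemma 2.4 with $p=1$, with $P$ the second coordinate, and with
$$\mathcal A(y)=\{((1,1),\xi),\ ((-1,1),-\xi)\}.$$
We obtain an $\omega$-contraction $U_1$ without fixed points. By (2.14), $U_1(x)$ depends only on $\xi(x)$. Put
$$K=\mathbb R\times\{0\},\qquad F(x,y)=\xi(x)\,\xi(y-x),\qquad\eta(x,y)=\xi(x-y)\,\xi,$$
and take $\varphi=0$, $g(x)=x$ and $W(z)=-z$. Then (C1)–(C4) hold with the stated constants. The inequality in (3.1) reads $\xi(x-z)\,\xi(y-x)\ge0$ for all $y\in K$, so it forces $\xi(x)=\xi(z)$. A solution would therefore satisfy $z\in U_1(x)=U_1(z)$, which is impossible. ∎

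**Remark 3.2.** By Theorem 3.2, neither integral condition in Theorem 3.1 can be weakened. For each fixed $\omega$, the bound (3.5) in case (c) is optimal up to a constant factor. The unsolvable examples have unbounded values, and we do not claim that $I_2<\infty$ is necessary for existence when the values are bounded. It remains necessary for a uniform error bound, even with compact values: if $I_2=\infty$, then in (iii) the residual $d$ can be arbitrarily small while $R$ is arbitrarily large.
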